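# Convergence of Monte Carlo Optimistic Policy Iteration: Beyond Comparable Learning Rates and Strict Exploring Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initial-visit Monte Carlo optimistic policy iteration (MC-O-PI) is known to converge when its updates are uniform over the actions of each state. The existing proof also needs nonincreasing, comparable learning rates and a fixed lower bound on every starting probability. Oliviers and Vinnicombe conjectured that both requirements are unnecessary. We show that either can be removed, but not both. If starting probabilities are bounded below, MC-O-PI converges almost surely for every deterministic Robbins–Monro sequence and every tie-breaking rule. If learning rates are nonincreasing up to a constant factor and ties are broken consistently, it converges under any adaptive choice of states that gives each state infinite total learning rate. The conjecture itself fails on a three-state problem with a deterministic schedule, even when that constant factor is replaced by one that grows arbitrarily slowly. The main tool is a bound on the time during which policies of different values are simultaneously close to greedy.

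**Keywords:** reinforcement learning, optimistic policy iteration, Monte Carlo control, learning rates, stochastic approximation

## 1 Introduction

MC-O-PI keeps an estimate of the action values of a Markov decision process (MDP). It simulates one episode with a greedy policy, moves the estimate towards the observed return, and immediately recomputes the policy. The target of the update jumps whenever two actions exchange rank, so arbitrarily small noise can redirect the dynamics.

Convergence holds when all state-action pairs are updated equally often (Tsitsiklis, 2002; Chen, 2018; Liu, 2021). It also holds for MDPs with a feedforward structure (Lubars et al., 2021; Wang et al., 2022) or a small discount factor (Delattre and Fournier, 2025). It can fail when the actions of a state are updated unequally (Oliviers and Vinnicombe, 2026b), and the state-value variant can fail when states are updated unequally (Bertsekas and Tsitsiklis, 1996, Example 5.12; Chen, 2026).

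The closest result to ours is that of Oliviers and Vinnicombe (2026a), who prove that uniformity over the actions of each state suffices for initial-visit MC-O-PI. Their companion paper (2026b, Theorem 1) obtains this uniformity by rescaling the learning rates. Both theorems assume random tie-breaking and *strict exploring starts*, meaning a fixed positive lower bound on all starting probabilities. Both also assume that the learning rates $\alpha_k$ are nonincreasing and *comparable*, meaning that $\alpha_{k+i}/\alpha_k$ is bounded below for $i\le 1/\alpha_k$. The first paper conjectures (Section 4.4) that the only necessary conditions are $\sum_k\alpha_k^2<\infty$ and infinite expected learning rate for every pair.

We settle this conjecture with three results, all for updates that are uniform over the actions of each state.

- **Theorem 10.** Under strict exploring starts, MC-O-PI converges for every deterministic Robbins–Monro sequence and every tie-breaking rule. This removes monotonicity, comparability and random tie-breaking from both earlier theorems.
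- **Theorem 13.** Strict exploring starts and comparability can be removed together if the rates used in each state are nonincreasing up to a constant factor and ties are broken consistently, for instance in a fixed order.
- **Theorem 15.** The conjecture is false, and the constant factor in Theorem 13 cannot be replaced by any function of time that tends to infinity.

From Oliviers and Vinnicombe (2026a) we take the ideas of following the greedy policy and of forcing finitely many favourable updates. Our final lock-in steps are of the kind studied by Borkar (2002). The new ingredient is Proposition 5, which shows that the estimate spends negligible time near the boundaries between policies of different values, however irregular the learning rates are.

Section 2 defines the algorithm, Section 3 proves the three theorems, and Section 4 discusses their scope. Operations on functions are elementwise, $\|\cdot\|$ is the maximum norm, and $\inf\varnothing=\infty$.

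## 2 Preliminaries

### 2.1 Finite Markov decision processes

The MDP has a finite set $\mathcal S$ of nonterminal states, finite action sets $\mathcal A(s)$, and rewards of finite variance. Either the discount factor satisfies $\gamma<1$, or $\gamma=1$ and every policy terminates almost surely. Let $\mathcal X$ be the set of state-action pairs and $\mathcal P$ the set of deterministic policies.

A policy $\pi$ has state values $v_\pi$, which we call its *value* and which determine its action values $q_\pi$. The optimal action values are $q_*$. A pair is *$\pi$-bad* if $q_\pi(s,a)<v_\pi(s)$. We use two classical facts (Howard, 1960; Bertsekas and Tsitsiklis, 1996, Chapter 2).

- **(P1)** If $\pi'$ uses no $\pi$-bad pair, then $v_{\pi'}\ge v_\pi$.
- **(P2)** Some policy is best in all states simultaneously, and some policy is worst in all states. A policy $\pi$ is best if and only if $q_\pi(s,a)\le v_\pi(s)$ for all pairs, and worst if and only if $q_\pi(s,a)\ge v_\pi(s)$ for all pairs.

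Fix $\Delta\in(0,1]$ no larger than any nonzero difference $|q_\pi(s,a)-q_\pi(s,b)|$.

A *face* is a set $B\subseteq\mathcal X$ that retains a nonempty set $B(s)$ of actions in every state. We write $\pi\in B$ if $\pi$ uses only pairs of $B$. A face is itself an MDP, so it has a worst policy, whose values we denote by $v_B$ and $q_B$. That policy uses only pairs in
$$\mathcal N(B):=\{(s,a)\in B: q_B(s,a)=v_B(s)\}.$$
The face is *flat* if all its policies have the same value. By (P2), this is equivalent to $\mathcal N(B)=B$.

### 2.2 Monte Carlo optimistic policy iteration

Let $\mathcal F_k$ be the information available just before the starting pair of episode $k$ is drawn. It contains the estimate $q_k$, a policy $\pi_k$ greedy for $q_k$, a distribution $\sigma_k$ on $\mathcal X$, a learning rate $\alpha_k\in(0,1]$, and weights $\omega_k(s,a)\in[\omega_{\min},1]$ with $\omega_{\min}>0$. Unless stated otherwise, all of these may depend on the past.

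The algorithm draws $(s_k,a_k)\sim\sigma_k$, follows $\pi_k$ from that pair, and observes the return $G_k$. Given $\mathcal F_k$ and the starting pair, $G_k$ has mean $q_{\pi_k}(s_k,a_k)$ and variance at most a constant $c_v$. Only the starting pair is updated:
$$q_{k+1}(s_k,a_k)=q_k(s_k,a_k)+\alpha_k\,\omega_k(s_k,a_k)\big(G_k-q_k(s_k,a_k)\big).$$

**Assumption 1 (Standing assumptions).**

1. *Uniform updates.* The product $\sigma_k(s,a)\,\omega_k(s,a)=:\mu_k(s)$ does not depend on $a$.
2. *Robbins–Monro conditions.* Almost surely, $\sum_k\alpha_k^2<\infty$ and $\sum_k\alpha_k\mu_k(s)=\infty$ for every $s$.

Unit weights give the algorithm of Oliviers and Vinnicombe (2026a), and Assumption 1 is then the hypothesis of their conjecture. Weights inversely proportional to the probability of $a$ given $s$ give the algorithm of their companion paper, after rescaling $\alpha_k$ by a constant and discarding finitely many iterations.

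#### 2.2.1 Basic properties

The update can be written as
$$q_{k+1}=q_k+\alpha_k\big(\mu_k(q_{\pi_k}-q_k)+w_k\big),\tag{1}$$
where $\mathbb E[w_k\mid\mathcal F_k]=0$ and $\mathbb E[\|w_k\|^2\mid\mathcal F_k]\le c_w(1+\|q_k\|^2)$ for a constant $c_w$. Define
$$A(k,l):=\sum_{i=k}^{l-1}\alpha_i,\qquad \Gamma(k,l):=\prod_{i=k}^{l-1}(1-\alpha_i\mu_i),\qquad W_k:=\sup_{k\le i\le j}\Big\|\sum_{n=i}^{j-1}\alpha_nw_n\Big\|.$$
The next two lemmas are proved in the Appendix.

**Lemma 2.** *For every policy $\pi$ and all $k\le l$,*
$$\big\|q_l-\Gamma(k,l)q_k-(1-\Gamma(k,l))q_\pi\big\|\le\sum_{i=k}^{l-1}\alpha_i\|q_{\pi_i}-q_\pi\|+W_k.\tag{2}$$
*Almost surely, $\sup_k\|q_k\|<\infty$ and $W_k\to0$. Almost surely, if $v_{\pi_k}$ is eventually constant, then $\pi_k$ is eventually optimal and $q_k\to q_*$.*

#### 2.2.2 Forced updates

The following lemma is a one-step form of the seed event of Oliviers and Vinnicombe (2026a). Put $c_0:=\omega_{\min}\Delta/8$.

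**Lemma 3.** *For every $R>0$ there are $p_0\in(0,1)$ and $K\ge1+R+2\max_\pi\|q_\pi\|$ with the following property. Suppose that $\|q_k\|\le R$ and*
$$q_{\pi_k}(s,a)>q_{\pi_k}(s,b),\qquad q_k(s,a)-q_k(s,b)\le\Delta/2.$$
*Given $\mathcal F_k$, with probability at least $p_0\mu_k(s)$, iteration $k$ either raises $q_k(s,a)$ or lowers $q_k(s,b)$ by an amount in $[c_0\alpha_k,K\alpha_k]$.*

We call this event a *push* of $(a,b)$ in state $s$.

Suppose we prescribe pushes at no more than $n$ iterations, deciding at iteration $k$ from $\mathcal F_k$, and each prescribed event $E_k$ has conditional probability at least $p'$. The running product of the factors $\mathbf 1_{E_k}/\mathbb P(E_k\mid\mathcal F_k)$ is a martingale bounded by $(p')^{-n}$. Its limit is the density of a probability measure $\mathbb Q$. Under $\mathbb Q$, every prescribed push occurs and every other iteration keeps its conditional law. Moreover,
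$$\mathbb P(E)\ge(p')^n\,\mathbb Q(E)\quad\text{for every event }E.\tag{3}$$

## 3 Results

Throughout this section, Assumption 1 holds, $R$ is fixed but arbitrary, and $K$ and $p_0$ are given by Lemma 3.

### 3.1 Strict exploring starts allow every Robbins–Monro sequence

Assume that $(\alpha_k)$ is deterministic and that $\mu_k(s)\ge\mu_{\min}>0$ for all $k$ and $s$. Put $c_1:=\mu_{\min}c_0$.

The earlier proof uses a few forced updates to open a margin of the order of the current learning rate. Such a margin is useless if the next rates are far larger. We therefore give up control of individual policy changes and bound the total time spent near boundaries.

#### 3.1.1 Time spent near boundaries is negligible

A *window* is a set of consecutive iterations $I=[k_0,k_1)$, and its *length* is $A(k_0,k_1)$. Probabilities and expectations concerning a window are conditional on $\mathcal F_{k_0}$. Constants never depend on the window or the learning rates. Since the rates are deterministic, our bounds also apply from a stopping time, by conditioning on its value.

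The *gap* of $(s,a)$ at time $k$ is $\max_bq_k(s,b)-q_k(s,a)$. A gap changes by at most twice the norm of the change in $q_k$. A pair is *$\rho$-greedy* if its gap is at most $\rho$, and a policy is $\rho$-greedy if all its pairs are.

**Definition 4.** Given a face $B$ and a window $I=[k_0,k_1)$, let $\zeta$ be the first $k\ge k_0$ with $\pi_k\notin B$ or $\|q_k\|>R$. The *ambiguous time* $U_B(I,\rho)$ is the sum of $\alpha_k$ over those $k\in I$ with $k<\zeta$ at which $B$ contains two $\rho$-greedy policies of different values.

**Proposition 5.** *For every face $B$ and every $\varepsilon>0$ there is $\Lambda<\infty$ such that*
$$\mathbb E\,U_B(I,\rho)\le\varepsilon u+\Lambda\rho\tag{4}$$
*for every $\rho>0$ and every window $I$ of length $u\le1$ whose rates are at most $\rho$.*

The proof is by induction on $|B|$. A flat face has no ambiguous time. So fix a face $B$ that is not flat, and assume the proposition for its proper subfaces. Let $n_B$ be the number of subfaces of $B$, including $B$ itself.

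Let $S_k$ be the largest gap in $B$ and $M_k$ the largest gap in $\mathcal N(B)$. Call $k$ *active* if
$$\pi_k\in B,\qquad\|q_k\|\le R,\qquad S_k\le\Delta/2.$$
Call $k$ *$(x,y)$-separated* if it is inactive, or if $M_k>x$ and $S_k\le y$.

While some gap is large, the greedy policy stays in a proper subface and the induction hypothesis applies. Our task is thus to show that the gaps cannot all remain small.

**Caps record progress.** A *cap* is a face $F\subseteq B$ that contains every pair of $B$ with $q_F(s,a)>v_F(s)$. The face $B$ is a cap. Every cap satisfies
$$q_F(s,a)\ge q_F(s,b)\qquad\text{for }a\in F(s),\ b\in B(s)\setminus F(s).\tag{5}$$

**Lemma 6.** *Let $F$ be a cap.*

1. *There are a state $s$ and actions $a^+\in F(s)$ and $a^-$ such that $(s,a^-)\in\mathcal N(B)$, $q_F(s,a^+)>q_F(s,a^-)$, and either $a^-\notin F(s)$ or $F(s)=B(s)$.*
2. *If $e\in\mathcal N(F)$ and $F\setminus\{e\}$ is a face, there is a cap $F'\ne B$ containing $F\setminus\{e\}$, called a successor of $F$. Successors can be defined so that no chain of them repeats a cap.*

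*Proof.* (1) If $v_F\ne v_B$, then by (P1) a worst policy of $B$ uses a pair $(s,a^-)$ with $q_F(s,a^-)<v_F(s)$. This pair is outside $F$, and any $a^+\in F(s)$ works.

If $v_F=v_B$, choose $(s,a^+)\in B\setminus\mathcal N(B)$. All such pairs belong to $F$. Take $a^-\in B(s)\setminus F(s)$ if this set is nonempty, and otherwise any $a^-$ with $(s,a^-)\in\mathcal N(B)$.

(2) Let $F^\circ:=F\setminus\{e\}$, and obtain $F'$ by adding every pair of $B$ with $q_{F^\circ}(s,a)>v_{F^\circ}(s)$. By (P2), $v_{F'}=v_{F^\circ}\ge v_F$, so $F'$ is a cap. If $v_{F'}=v_F$, nothing was added. Thus either the worst value increases, or it is unchanged and the cap shrinks. This excludes both $F'=B$ and repetitions. ∎

For each cap, fix a triple as in part 1 and put $Y_k:=q_k(s,a^+)-q_k(s,a^-)$. Then
$$-S_k\le Y_k\le M_k.\tag{6}$$

**Within one stage, excluded pairs stay excluded.**

**Lemma 7 (Stage).** *For all $\delta,\varepsilon\in(0,1/2]$ there are $\delta'\in(0,\delta/2]$ and $\eta,p>0$ with the following property. Let $0<h\le1/4$, let $[k_0,k_1)$ have length at most $h$, and let $F$ be a cap such that all gaps in $B\setminus F$ exceed $\delta h$ at time $k_0$. Let $\tau$ be the first $k\ge k_0$ at which $k=k_1$, or $k$ is inactive, or a gap in $\mathcal N(F)$ exceeds $\delta'h$.*

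*With probability at least $p$, the following hold for all $k_0\le k\le l\le\tau$:*

- *(a) all gaps in $B\setminus F$ exceed $\delta h/2$ at time $l$;*
- *(b) $\|q_l-q_k\|\le KA(k,l)+\delta h$;*
- *(c) if $l<\tau$ and $S_i>\delta h/2$ for $k\le i<l$, then $Y_l-Y_k\ge c_1A(k,l)-\delta h$;*
- *(d) if $k+1<\tau$ and $\alpha_k>\delta h$, then $Y_{k+1}-Y_k\ge c_1\alpha_k$.*

*If all rates in the window are at most $\eta h$, the probability is at least $1-\varepsilon$.*

*Proof.* We force the iterations with large rates and apply the induction hypothesis to the others.

*Step 1: a threshold.* Let $\lambda\in(0,\delta/(64K)]$ be a constant to be chosen, and let $J:=\lceil2/\lambda\rceil$. Write $n(\rho)$ for the number of rates in the window that exceed $\rho$, and put $\rho_j:=2^{-j}\lambda h$. Then
$$\sum_{j\ge0}\rho_j\,n(\rho_j)=\sum_{k=k_0}^{k_1-1}\ \sum_{j:\rho_j<\alpha_k}\rho_j\le2h.$$
So $\rho_jn(\rho_j)\le\lambda h$ for some $j<J$. Take the least such $j$ and put $\rho:=\rho_j$. Call iteration $k$ *large* if $\alpha_k>\rho$, and *small* otherwise. There are at most $2^J$ large iterations. Set $\eta:=\lambda$ and $\delta':=c_0\lambda2^{-J}$, so that $\delta'h\le c_0\rho\le\rho$.

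*Step 2: prescribed pushes.* Let $k<\tau$ be large. If $v_{\pi_k}=v_F$, prescribe a push of $(a^+,a^-)$.

If $v_{\pi_k}\ne v_F$ and $\pi_k\in F$, then by (P1) a worst policy of $F$ uses a $\pi_k$-bad pair $(s,b)$. Prescribe a push of $(\pi_k(s),b)$, and call it *terminal*. A terminal push decreases no gap. It raises the gap of $(s,b)\in\mathcal N(F)$ above $c_0\rho$, so it gives $\tau=k+1$.

In the remaining case prescribe nothing; property (a) will exclude it. Lemma 3 applies to these pushes because $k$ is active. Let $\mathbb Q$ be the resulting measure.

*Step 3: errors from small iterations.* Cut each maximal run of small iterations greedily into *pieces* of length at most $\delta h/(32K)$. Every piece except the last of its run has at least half that length. Hence there are at most $n(\rho)+1+64K/\delta$ pieces. Define
$$V:=\sum_{\text{pieces }I}\ \sum_{\text{faces }B'\subsetneq B}U_{B'}(I,\rho),\qquad Z:=\max_{k_0\le k\le l\le\tau}\Big\|\sum_{\text{small }i\in[k,l)}\alpha_iw_i\Big\|.$$
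Given its past, a piece has the same law under $\mathbb Q$ as under $\mathbb P$. For any $\varepsilon'>0$, the induction hypothesis and Doob's inequality therefore give
$$\mathbb E_{\mathbb Q}V\le n_Bh\big(\varepsilon'+\Lambda(\varepsilon')\lambda(2+64K/\delta)\big),\qquad\mathbb E_{\mathbb Q}Z^2\le C\lambda h^2$$
for a constant $C$. Choose $\varepsilon'$ and then $\lambda$ so that, with $\mathbb Q$-probability at least $1-\varepsilon$,
$$V\le\frac{\delta h}{100K},\qquad Z\le\frac{\delta h}{100}.\tag{7}$$
By (3), the pushes and (7) all occur with $\mathbb P$-probability at least $p:=\frac12(p_0\mu_{\min})^{2^J}$. If all rates are at most $\eta h$, no iteration is large and $\mathbb Q=\mathbb P$. It remains to derive (a)–(d) from the pushes and (7).

*Step 4: what $V$ counts.* Let $k<\tau$ be small, with $v_{\pi_k}\ne v_F$ and $S_k>\delta h/2$. Let $e\in B$ attain the gap $S_k$. Between any earlier time in the same piece and time $k$, the estimate moves by at most $\delta h/32+Z$. The gap of $e$ thus exceeds $\delta h/4\ge\rho$ from the start of the piece up to $k$, and the greedy policy stays in $B\setminus\{e\}$.

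Since $k<\tau$, a worst policy of $F$ is $\rho$-greedy at $k$, so it also lies in $B\setminus\{e\}$. Its value differs from that of $\pi_k$. Hence $\alpha_k$ is counted in $V$.

*Step 5: the conclusions.* We may assume $\tau>k_0$, so $\pi_{k_0}\in F$. For $(s,b)\in B\setminus F$, the difference $D_k:=q_k(s,\pi_{k_0}(s))-q_k(s,b)$ is a lower bound on the gap, and $D_{k_0}>\delta h$. We show by induction on $l\le\tau$ that all these differences exceed $\delta h/2$ as long as no terminal push has occurred. This implies (a).

Suppose the claim holds before $l$. Then $\pi_i\in F$ and $S_i>\delta h/2$ for $k_0\le i<l$, and each such iteration is of one of three kinds.

- A push of $(a^+,a^-)$ does not decrease $D_i$, by Lemma 6(1).
- A small iteration with $v_{\pi_i}=v_F$ gives $D_{i+1}\ge(1-\alpha_i)D_i$ plus its noise term, by (1) and (5).
- Any other small iteration has drift at least $-2K\alpha_i$ and is counted in $V$.

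Summing from the last time $k\le l$ at which $D_k>\delta h$ gives
$$D_l\ge(1-h)\delta h-2KV-2Z>\delta h/2.$$

By (a), every large iteration before $\tau$ is a push. This gives (b). It also gives (d), because $\delta h\ge\rho$ and only the last iteration can be terminal. Finally, at a small iteration $i<\tau$ with $v_{\pi_i}=v_F$, the drift of $Y$ is at least $\alpha_i\mu_{\min}\Delta/2\ge c_1\alpha_i$. Under the hypothesis of (c), Step 4 then yields
$$Y_l-Y_k\ge c_1A(k,l)-(2K+c_1)V-2Z\ge c_1A(k,l)-\delta h.\qquad∎$$

**A small separation grows.** The constant $c_2$ in the next lemma does not depend on the initial separation.

**Lemma 8 (Growth).** *There is $c_2\in(0,1/5]$ such that, for every $\delta\in(0,c_2]$, there are $\eta,p>0$ with the following property. Let $0<h\le1/4$, and let $[k_0,k_1)$ have length in $[h/2,h]$ and rates at most $c_2h$. If $k_0$ is $(\delta h,c_2h)$-separated, then with probability at least $p$ some $k\in[k_0,k_1]$ is $(c_2h,3Kh)$-separated. If the rates are at most $\eta h$, the probability is at least $1/2$.*

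*Proof.* We may assume that $k_0$ is active. Some $e\in\mathcal N(B)$ then has gap above $\delta h$. Start from the corresponding successor of $B$ and apply Lemma 7 repeatedly, with $\varepsilon=1/(2n_B)$, $\delta_1=\delta$ and $\delta_{i+1}=\delta_i'$.

Suppose stage $i$ satisfies (a) and ends at an active time before $k_1$. Then some $e\in\mathcal N(F)$ has gap above $\delta_{i+1}h$, and the greedy policy lies in $F\setminus\{e\}$. The corresponding successor satisfies the hypothesis of stage $i+1$. By Lemma 6 there are at most $n_B$ stages. All of them satisfy (a)–(d) with probability bounded below, and with probability at least $1/2$ if the rates are at most $\eta h$ for a small enough $\eta$.

On this event, (b) and $\sum_i\delta_i\le2c_2$ give, throughout the stages,
$$S_k\le5c_2h+2KA(k_0,k)\le3Kh.$$
Suppose no time is $(c_2h,3Kh)$-separated. Then all times are active, the stages cover the window, and $M_k\le c_2h$ throughout.

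Let $T_i$ be the total length of the first $i$ stages. Each cap differs from $B$, so (a) supplies the hypothesis of (c). Applying (c) and (6) between the first and last iterations of stage $i$ gives
$$c_1(T_i-T_{i-1}-c_2h)-c_2h\le6c_2h+2KT_{i-1}.$$
This is trivially true for an empty stage. Hence $T_i\le C(T_{i-1}+c_2h)$ with $C:=8K/c_1$, and the window has length at most $n_BC^{n_B}c_2h$. The choice $c_2:=1/(5n_BC^{n_B})$ makes this less than $h/2$, a contradiction. ∎

**A separation appears with fixed probability.** If the window contains a substantial rate at a suitable time, one push creates a separation. Otherwise we can make several attempts in shorter windows.

**Lemma 9 (Escape).** *There are $c\in(0,c_1]$ and $\eta,p>0$ with the following property. Let $[k_0,k_1)$ have length $h\in(0,1/4]$ and rates at most $\eta h$. If $S_{k_0}\le ch$, then with probability at least $p$ some $k\in[k_0,k_1]$ is $(ch,3Kh)$-separated.*

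*Proof.* Put $\beta:=c_2/(20K)$, $c:=c_1\beta/4$ and $u_k:=A(k_0,k)/h$. For $\delta\le c$, apply Lemma 7 with $F=B$ and $\varepsilon=1/4$, and let $E_\delta$ be the event that (a)–(d) hold. There is a constant $C_0\ge1$, independent of $\delta$, such that on $E_\delta$:

- (i) if $u_\tau\le3\beta$, then $\tau$ is $(\delta'h,c_2h)$-separated;
- (ii) if $l<\tau$ and $u_l\ge\beta$, then $S_l\le C_0\delta h$.

For (i), note that $\tau\ne k_1$ and that (b) gives $S_\tau\le(3c+6K\beta)h\le c_2h$.

For (ii), note that $Y_i\le M_i\le\delta h$ for $i<\tau$. If $S_i>\delta h/2$ for all $k_0\le i\le l$, then (c) gives $Y_l\ge-ch+c_1\beta h-\delta h>\delta h$, which is impossible. So let $k\le l$ be the last time with $S_k\le\delta h/2$, and assume $k<l$. By (d) and (6), $\alpha_k\le2\delta h/c_1$. Then (b) gives $S_{k+1}=O(\delta h)$, and (c) gives
$$c_1A(k+1,l)\le Y_l+S_{k+1}+\delta h=O(\delta h).$$
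A second use of (b) proves (ii). The implied constants depend only on $K$ and $c_1$.

We now fix the remaining constants. Let $\delta_1:=c\beta/(20C_0)$. Choose $\eta\le\beta/20$ small enough for the high-probability statements of Lemma 7 with $\delta_1$ and of Lemma 8 with $\delta_1'$. Put
$$\eta':=\eta\beta/20,\qquad\delta_2:=\min\{c,\ c_1\eta'/(C_0+2)\}.$$

*Case 1: some $k$ with $u_k\in[\beta,2\beta]$ has $\alpha_k>\eta'h$.* On $E_{\delta_2}$ we have $\tau\le k+1$, since otherwise (ii) and (d) would give
$$Y_{k+1}\ge-C_0\delta_2h+c_1\eta'h>\delta_2h.$$
So (i) applies, and we can use Lemma 8 on $[\tau,k_1)$. The conclusion holds with probability at least a constant $p_1>0$. Define $p:=\min\{p_1,1/4\}$.

*Case 2: there is no such $k$.* We use induction on the number of iterations in the window, keeping the same $c$, $\eta$ and $p$. The statement is vacuous for fewer than $1/\eta$ iterations.

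Within the range $u_k\in[\beta,2\beta]$, choose eight consecutive windows $[l_i,l_{i+1})$ with lengths $h_i\in[\beta h/20,\beta h/10]$. Their rates are at most $\eta'h\le\eta h_i$. Let $\nu\ge k_0$ be the first $(\delta_1'h,c_2h)$-separated time, and put $x:=\mathbb P(u_\nu\le3\beta)$.

On $E_{\delta_1}\cap\{u_\nu>3\beta\}$, statements (i) and (ii) give $S_{l_i}\le C_0\delta_1h\le ch_i$. The $\mathcal F_{l_i}$-measurable event $\{\nu>l_i,\ S_{l_i}\le ch_i\}$ therefore has probability at least $3/4-x$. Every $(ch_i,3Kh_i)$-separated time is also $(\delta_1'h,c_2h)$-separated. By the induction hypothesis,
$$\mathbb P(l_i<\nu\le l_{i+1})\ge p\,(3/4-x).$$
These eight events are disjoint, so $x\ge8p(3/4-x)$. As $p\le1/4$, this gives $x\ge2p$. Lemma 8 on $[\nu,k_1)$ then succeeds with conditional probability at least $1/2$, and the total probability is at least $p$. ∎

**Proof of Proposition 5.** Consider a window of length $u$ with rates at most $\rho$, and stop the process once $\|q_k\|>R$. By (1) and Doob's inequality,
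$$\mathbb P\Big(\max_{k_0\le l\le k_1}\|q_l-q_{k_0}\|>x\Big)\le C\rho u/x^2\qquad\text{for }x\ge2Ku.\tag{8}$$

Take $c$ and $p$ from Lemma 9 and put $\kappa:=c/(48K)$. We first show that, for some $\eta_1>0$, every window of length $h\le1/4$ with rates at most $\eta_1h$ has the following property.

> (∗) With probability at least $p/2$, it contains a subwindow of length at least $\kappa h$ in which every $k$ satisfies $k\ge\zeta$ or $S_k\ge\kappa h$.

Consider an initial subwindow of length in $[h/3,h/2]$. With probability at least $p$, a time with $k\ge\zeta$ or $S_k>ch/3$ is reached by its end: either this holds at the start, or Lemma 9 applies. From the first such time, apply (8) with $x=ch/12$ to a window of length in $[\kappa h,2\kappa h]$. This proves (∗) when $\eta_1$ is small.

Let $\varphi\in[0,1]$ be the infimum of the values of $\varepsilon$ for which (4) holds for $B$ with some $\Lambda$. Fix $\varepsilon>0$. Call a window a *block* if its rates are at most $\rho$ and its length lies in $[L\rho,2L\rho]$ and is at most $1$. Choose $L\ge1$ so large that the expected ambiguous fraction of any block is at most $\varphi+\varepsilon$ for $B$, and at most $\varepsilon$ for each proper subface.

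By (8), there is $L'$ with the following property. If a block starts with a pair $e\in B$ of gap at least $L'\rho$, then with probability at least $1-\varepsilon$ that gap exceeds $\rho$ until the block ends or its exit time $\zeta$ occurs. On that event, the ambiguous time for $B$ is zero or equals the ambiguous time for $B\setminus\{e\}$. The expected ambiguous fraction of such a block is thus at most $2\varepsilon$.

Now let $I$ consist of $m$ blocks and have length $h\le1/4$. Choose $m$, independently of $\rho$, so large that $\rho\le\eta_1h$ and $\kappa h\ge\max\{L',4L\}\rho$. Let $X$ be the total length of the blocks whose first iteration satisfies $k\ge\zeta$ or $S_k\ge L'\rho$, where $\zeta$ is the exit time for $I$. By (∗), $\mathbb EX\ge p\kappa h/4$. Conditioning at the start of each block gives
$$\mathbb E\,U_B(I,\rho)\le(\varphi+\varepsilon)(h-\mathbb EX)+2\varepsilon\,\mathbb EX\le\big((1-p\kappa/4)\varphi+2\varepsilon\big)h.$$

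Finally, take any window of length $u\le1$ with rates at most $\rho$. If $2mL\rho\le1/4$, it splits into such groups of $m$ blocks and a remainder of length at most $2mL\rho$. Otherwise $u\le8mL\rho$. Ambiguous time is subadditive under splitting, so
$$\varphi\le(1-p\kappa/4)\varphi+2\varepsilon.$$
Since $p$ and $\kappa$ do not depend on $\varepsilon$, we obtain $\varphi=0$. ∎

#### 3.1.2 Global convergence

**Theorem 10.** *Suppose that Assumption 1 holds, that the learning rates are deterministic, and that $\sigma_k(s,a)\ge\sigma_{\min}>0$ for all $k$, $s$ and $a$. Then, under any tie-breaking rule, almost surely $q_k\to q_*$ and $\pi_k$ is optimal for all large $k$.*

*Proof.* Proposition 5 applies with $\mu_{\min}=\sigma_{\min}\omega_{\min}$. Fix $\varepsilon>0$, let $N:=|\mathcal P|$, and choose $T$ with $Ke^{-\mu_{\min}T}\le\Delta/8$. Let $I(k_0)$ be the shortest window from $k_0$ of length at least $N(T+1)$. It splits into a bounded number of windows of length at most $1$.

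Put $x_0:=\Delta/8$. By Proposition 5, Markov's inequality and $\alpha_k\to0$, we can successively choose $x_{i+1}\in(0,x_i/2]$ so that, for all large $k_0$, the bounds
$$U_{\mathcal X}(I(k_0),x_{i+1})\le x_i/(8K),\qquad0\le i<N,\tag{9}$$
hold together with probability at least $1-\varepsilon$. By Fatou's lemma, they hold for infinitely many $k_0$ with probability at least $1-\varepsilon$. Consider such a path with $\sup_k\|q_k\|\le R$, and use Lemma 2 to pick $k_0$ satisfying (9) and $W_{k_0}\le x_N/8$.

We construct times $k_i$ and policies $\pi^i$ such that every $\pi^i$-bad pair has gap above $x_i$ at $k_i$. Let $\pi^0$ be a worst policy, which has no bad pairs. Let $k_{i+1}$ be the first $k\ge k_i$ at which no $x_{i+1}$-greedy policy has value $v_{\pi^i}$. Let $l_i$ be the first $l$ with $A(k_i,l)\ge T$.

Every iteration in $[k_i,k_{i+1})\cap I(k_0)$ with $v_{\pi_k}\ne v_{\pi^i}$ is counted in (9). Hence (2) gives, for $k_i\le l\le\min\{k_{i+1},l_i\}$,
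$$\big\|q_l-\Gamma(k_i,l)q_{k_i}-(1-\Gamma(k_i,l))q_{\pi^i}\big\|\le x_i/4.\tag{10}$$
Let $(s,b)$ be $\pi^i$-bad. The action $\pi_{k_i}(s)$ is not bad, so it exceeds $b$ by more than $x_i$ under both $q_{k_i}$ and $q_{\pi^i}$. By (10), the gap of $(s,b)$ stays above $x_i/2\ge x_{i+1}$.

If $k_{i+1}\le l_i$, let $\pi^{i+1}$ be a worst policy in the face of $x_{i+1}$-greedy pairs at $k_{i+1}$. By (P1) and the definition of $k_{i+1}$, it is strictly better than $\pi^i$. By (P2), its bad pairs lie outside that face, so the construction continues.

There cannot be $N$ consecutive strict improvements. So there is a first $i<N$ with $l_i<k_{i+1}$, and all iterations used up to $l_i$ lie in $I(k_0)$. By (10), $\|q_{l_i}-q_{\pi^i}\|\le\Delta/4$. Some policy of value $v_{\pi^i}$ is $x_{i+1}$-greedy at $l_i$. Its gaps under its own action values are therefore below $\Delta$, hence zero. By (P2), $q_{\pi^i}=q_*$.

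Whenever $\|q_k-q_*\|<\Delta/2$, every greedy policy is optimal. Induction with (2) now gives $\|q_k-q_*\|\le\Delta/4+W_{k_0}<\Delta/2$ for all $k\ge l_i$, and Lemma 2 gives convergence. Letting $\varepsilon\to0$ and then $R\to\infty$ completes the proof. ∎

### 3.2 Nearly monotone learning rates allow arbitrary choices of states

We now drop the lower bound on starting probabilities and allow the learning rates to depend on the past.

**Assumption 11.**

1. *Nearly monotone rates.* There is a constant $C_\alpha$ such that $\alpha_l\le C_\alpha\alpha_k$ whenever $k<l$ and $s_k=s_l$.
2. *Consistent ties.* If $\pi_k(s)\in\arg\max q_{k+1}(s,\cdot)\subseteq\arg\max q_k(s,\cdot)$, then $\pi_{k+1}(s)=\pi_k(s)$.

The second condition holds if ties are broken in a fixed order. It also holds if the current action is kept until another strictly exceeds it.

In this subsection we add $s_k$ to $\mathcal F_k$ and replace $\sigma_k$ by its conditional law given $s_k$. Updates remain uniform, with $\mu_k(s)=0$ for $s\ne s_k$ and
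$$\mu_k(s_k)\ge\mu_0:=\omega_{\min}/\max_s|\mathcal A(s)|.$$
The conditional Borel–Cantelli lemma for bounded nonnegative variables gives $\sum_k\alpha_k\mathbf 1\{s_k=s\}=\infty$. Assumption 1 therefore still holds.

#### 3.2.1 Transitions avoid bad actions with fixed probability

Following Oliviers and Vinnicombe (2026a), let $t_0:=0$ and
$$t_{n+1}:=\inf\{k>t_n:v_{\pi_k}\ne v_{\pi_{t_n}}\}.$$
Fix $n$ and write $\pi:=\pi_{t_n}$. For a $\pi$-bad pair $(s,b)$, put $D_k:=q_k(s,\pi(s))-q_k(s,b)$, so that $D_{t_n}\ge0$. Call the pair *settled* from the first $k\ge t_n$ at which $D_k>\Delta/2$.

Let $\zeta_R$ be the first time at which $\|q_k\|>R$. Let $\mathcal E_n$ be the event that $\pi_k$ uses no unsettled $\pi$-bad pair at any finite time $t_n\le k\le\min\{t_{n+1},\zeta_R\}$. We regard $\mathcal E_n$ as occurring if $t_n=\infty$ or $t_n\ge\zeta_R$.

**Proposition 12.** *Under Assumption 11, there is $p>0$ such that $\mathbb P(\mathcal E_n\mid\mathcal F_{t_n})\ge p$ for every $n$.*

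We replace comparability by the inequality of Dubins and Savage (1965). It states that martingale differences $X_i$ with conditional variances $V_i$ satisfy, for $x,y>0$,
$$\mathbb P\Big(\exists\,l:\ \sum_{i\le l}X_i\ge x+y\sum_{i\le l}V_i\Big)\le\frac1{1+xy}.\tag{11}$$

*Proof.* Fix an integer $m$ and consider the iterations $t_n\le k<\min\{t_{n+1},\zeta_R\}$. Whenever $s_k$ has an unsettled bad action $b$ that has received fewer than $m$ pushes, prescribe a push of $(\pi(s_k),b)$ for one such $b$. At most $m|\mathcal X|$ pushes are prescribed. We work under the resulting measure $\mathbb Q$.

Fix a state $s$. Its prescribed visits precede all its other visits from $t_n$ onwards. During them, $q_k(s,\pi(s))$ can only rise and the other entries in $s$ can only fall. Consistent tie-breaking therefore keeps $\pi_k(s)=\pi(s)$.

Suppose that prescriptions in $s$ cease while a bad pair $(s,b)$ is still unsettled. Let $\bar\alpha$ be the smallest rate among the prescribed visits to $s$. At this moment $D_k\ge mc_0\bar\alpha$, and all later rates used in $s$ are at most $C_\alpha\bar\alpha$.

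Until the pair settles or $\min\{t_{n+1},\zeta_R\}$ is reached, a visit to $s$ changes $D_k$ with conditional mean at least $\alpha_k\mu_0\Delta/2$ and conditional variance at most $4c_w(1+R^2)\alpha_k^2$. Other iterations do not change it. The conditional mean is thus at least $c_3/\bar\alpha$ times the conditional variance, for a constant $c_3>0$ independent of $m$.

Apply (11) to the negatives of the centred increments, with $x=mc_0\bar\alpha$ and $y=c_3/\bar\alpha$. The probability that $D_k$ becomes nonpositive in this period is at most $1/(1+mc_0c_3)$. While $D_k>0$, the pair is not greedy. For large $m$, a union bound gives $\mathbb Q(\mathcal E_n\mid\mathcal F_{t_n})\ge1/2$. By (3), we may take $p=\frac12(p_0\mu_0)^{m|\mathcal X|}$. ∎

#### 3.2.2 Global convergence

**Theorem 13.** *Under Assumptions 1 and 11, almost surely $q_k\to q_*$ and $\pi_k$ is optimal for all large $k$.*

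*Proof.* We have $\mathcal E_n\in\mathcal F_{t_{n+1}}$. By Proposition 12 and the conditional Borel–Cantelli lemma, runs of $|\mathcal P|$ consecutive events $\mathcal E_n$ almost surely occur infinitely often.

Suppose that $\sup_k\|q_k\|\le R$ and all $t_n$ are finite. For large $n$ we have $W_{t_n}<\Delta/4$. By (2), a settled pair then keeps $D_l\ge\Delta/2-2W_{t_n}>0$ up to and including $t_{n+1}$. On $\mathcal E_n$, the policy $\pi_{t_{n+1}}$ therefore uses no $\pi_{t_n}$-bad pair, and it is strictly better than $\pi_{t_n}$ by (P1). This cannot happen $|\mathcal P|$ times in a row.

Since $R$ is arbitrary, some $t_n$ is almost surely infinite, and Lemma 2 applies. ∎

### 3.3 The two conditions cannot be removed together

In the following example, one state receives almost all of its learning rate while its two actions have equal values. Its estimates then become so close that a short burst of tiny, increasing rates randomises its greedy action. The other states respond to a mixture of policies, and they cycle.

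#### 3.3.1 A three-state MDP

Let $\gamma=0.95$ and use the following rewards and transitions.

| State | Action 0 | Action 1 |
|---|---|---|
| 1 | reward $0$; go to 2 or terminate, each with probability $1/2$ | reward $1$; go to 3 |
| 2 | reward $0$; terminate | reward $-8$; go to 3 |
| 3 | reward $0$; go to 1 | reward $0$; go to 2 |

Use unit weights. Start from $q_0(1,1)=q_0(2,1)=-1$, with all other entries zero. All returns and estimates are bounded by $160$ in absolute value.

Write a policy as the string $\pi(1)\pi(2)\pi(3)$, with $*$ standing for either action, and put $D_\pi(s):=q_\pi(s,1)-q_\pi(s,0)$. The Bellman equations give the following values.

| Policy | Relevant value | Difference |
|---|---|---|
| ${*}0{*}$ | $v_\pi(2)=0$, $v_\pi\ge0$ | $D_\pi(1)\ge1$ |
| $0{*}{*}$ | $v_\pi\le0$ | $D_\pi(2)\le-8$ |
| $1{*}0$ | $v_\pi(1)=1/(1-\gamma^2)$ | $D_\pi(2)=-8+\gamma^2v_\pi(1)\approx1.256$ |
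| $110$ | $v_\pi(2)=-8+\gamma^2/(1-\gamma^2)$ | $D_\pi(1)=v_\pi(1)-\frac\gamma2v_\pi(2)\approx9.660$ |
| $010$ | $v_\pi(1)=-4\gamma/(1-\gamma^3/2)$ | $D_\pi(1)=1-(1-\gamma^2)v_\pi(1)\approx1.649$ |
| ${*}11$ | $v_\pi(2)=-8/(1-\gamma^2)$ | $D_\pi(1)=1+(\gamma^2-\frac\gamma2)v_\pi(2)\approx-34.077$ |

In particular,
$$D_\pi(1)\le10-44\,\pi(3)\qquad\text{whenever }\pi(2)=1.\tag{12}$$

#### 3.3.2 A fixed schedule makes the policy cycle

To *update a state* is to start an episode there with a uniformly random action. Let $n$ and $r$ be positive integers such that $\theta:=20/(nr)$ satisfies $2000^{2n}\theta\le1$. A *sweep* of a state consists of $nr$ updates with rate $\theta$. A *cycle* consists of six phases.

| Phase | Updates | Intended policy afterwards |
|---|---|---|
| 1 | State 3, $\lceil\theta^{-3/2}\rceil$ times, with rate $\theta$ | $00{*}$ |
| 2 | A sweep of state 1 | $10{*}$ |
| 3 | State 3 with rates $2000^j\theta$, $j=1,\dots,n$ | $100$ |
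| 4 | A sweep of state 2 | $110$ |
| 5 | For $j=1,\dots,n$: state 3 once with rate $2000^{n+j}\theta$, then state 1 for $r$ updates with rate $\theta$ | $01{*}$ |
| 6 | A sweep of state 2 | $00{*}$ |

**Lemma 14.** *Suppose that action 0 is the only greedy action in states 1 and 2 at the start of a cycle. There is an absolute constant $C$ such that, with conditional probability at least $1-C(1/n+\theta)$, the same is true at the end of the cycle and $\|q_k(3,\cdot)\|\le200\cdot2000^{2n}\theta$ throughout phases 2–6.*

*Proof.* We treat each phase assuming that the previous ones succeeded, with every specified action uniquely greedy.

*Phase 1.* Under $00{*}$, all returns from state 3 are zero. Each entry $|q_k(3,a)|$ is nonincreasing, and its final expectation is at most $160(1-\theta/2)^{\theta^{-3/2}}$. Hence the phase ends with $\|q_k(3,\cdot)\|\le\theta$, except with probability $O(\theta)$.

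*Later updates of state 3.* Before each such update with rate $\alpha$, we have $\|q_k(3,\cdot)\|\le\alpha/10$. This holds for the first one. After an update the norm is at most $\alpha/10+160\alpha\le200\alpha$, which is a tenth of the next rate. This proves the bound in the lemma.

It also shows that a return of at least $1/2$ makes the sampled action uniquely greedy, because $\alpha/2-\alpha/10>\alpha/10$. Likewise, a return of at most $-1/2$ makes the other action uniquely greedy.

*Phase 3.* Under $10{*}$, the return from $(3,0)$ is at least $\gamma$ and the return from $(3,1)$ is zero. Once action 0 has been sampled, it stays uniquely greedy for the rest of the phase. The failure probability is at most $2^{-n}$.

*Phases 2, 4 and 6.* Let $d$ denote $q(s,1)-q(s,0)$ in the swept state. Unrolling (1) over its $nr$ updates gives
$$d_{\rm end}=\Gamma d_{\rm start}+\sum_ib_iD_{\pi_i}(s)+\xi.\tag{13}$$
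Here $\Gamma=(1-\theta/2)^{nr}\le e^{-10}$, and the deterministic weights $b_i\in[0,\theta/2]$ sum to $1-\Gamma$. Also $|\Gamma d_{\rm start}|<0.02$ and $\mathbb E\xi^2=O(\theta)$.

By the table of values, $D_{\pi_i}(s)$ has the intended sign and magnitude at least $1$ throughout each of these phases. By Chebyshev's inequality, each fails with probability $O(\theta)$.

*Phase 5.* Let $z_j$ indicate that action 1 is uniquely greedy in state 3 after the $j$-th update of that state in this phase. There are three possibilities for the policy at that update.

- Under $110$, the return from $(3,1)$ is deterministic and exceeds $1/2$.
- Under $111$, the return from $(3,0)$ is deterministic and is below $-1/2$.
- Under $01{*}$, the return from $(3,0)$ is at most $-8\gamma^2$ with probability $1/2$.

In each case, $z_j=1$ with conditional probability at least $1/4$.

Formula (13) holds for state 1 in this phase. The total weight $\bar b_j$ of its $j$-th batch of $r$ updates is at most $10/n$. By (12),
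$$\sum_ib_iD_{\pi_i}(1)\le\sum_j\bar b_j(10-44z_j)\le-(1-\Gamma)+\xi',$$
where $\xi'$ is a sum of martingale differences with variance $O(1/n)$. Hence $d_{\rm end}<0$, except with probability $O(1/n+\theta)$. ∎

#### 3.3.3 Failure of convergence

**Theorem 15.** *Let $\varepsilon\in(0,1)$, and let $\psi(k)\ge1$ be any sequence tending to infinity. For the MDP and initial estimate above, there are deterministic learning rates and deterministic, strictly positive distributions $\sigma_k$ that satisfy Assumption 1 and*
$$\alpha_l\le\psi(k)\,\alpha_k\qquad\text{for all }l\ge k,\tag{14}$$
*for which the following holds under any tie-breaking rule. With probability at least $1-\varepsilon$, suboptimal policies are used infinitely often and $q_k(3,\cdot)\to0$, although $q_*(3,0)>9$.*

*Proof.* For $m\ge1$, choose $n_m$ with $C/n_m\le\varepsilon2^{-m-2}$. Put $\theta_0:=1$. Successively choose $r_m$ so large that $\theta_m:=20/(n_mr_m)$ satisfies
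$$C\theta_m\le\varepsilon2^{-m-2},\qquad2000^{2n_m}\theta_m\le\min\{\theta_{m-1},\,2^{-m}/n_m\},$$
and so that $\psi(k)\ge2000^{2n_{m+1}}$ for all $k\ge r_m$.

Begin by updating state 3 with rate $1$ until $\psi(k)\ge2000^{2n_1}$ for all remaining $k$. These updates leave $q_0$ unchanged. Then run the cycles with parameters $(n_m,r_m)$ in order.

Every rate in cycle $m$ is at least $\theta_m$, and every rate from that cycle onwards is at most $2000^{2n_m}\theta_m$. This gives (14). Each cycle gives every state a total rate of at least $1$. Its squared rates sum to $O(\theta_m^{1/2}+4^{-m})$, which is summable. Hence Assumption 1 holds.

By Lemma 14, all cycles succeed with probability at least $1-\varepsilon/2$. On that event, the suboptimal policies $00{*}$ recur and $q_k(3,\cdot)\to0$. However, $q_*(3,0)\ge\gamma/(1-\gamma^2)>9$.

To make $\sigma_k$ strictly positive, replace the scheduled state at iteration $k$ by a uniformly random state with probability $\varepsilon2^{-k-2}$. This preserves Assumption 1, and no replacement ever occurs with probability at least $1-\varepsilon/2$. ∎

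## 4 Discussion

### 4.1 Starting states may be chosen by any procedure

Theorem 13 allows a search procedure, a priority queue or the environment to select the starting states. Suppose that each state is selected infinitely often, that the first action is uniform, and that the $j$-th episode started in a state uses rate $1/j$. With consistent ties, Assumptions 1 and 11 then hold. No bound on relative frequencies or waiting times is needed, and some states may receive a vanishing fraction of the episodes.

Theorem 10 covers the complementary situation. When all starting probabilities are bounded below, any deterministic Robbins–Monro schedule is safe, including schedules with repeated warm-ups of unbounded relative size.

### 4.2 Ties matter without strict exploring starts

Theorem 10 needs no condition on ties, but Assumption 11(2) cannot be deleted from Theorem 13. To see this, run the cycles of Section 3.3 without the random replacements, and omit the updates of state 3 in phases 3 and 5. The rates are then nonincreasing, and $q_k(3,\cdot)$ stays exactly zero while the cycles succeed. Break this tie in favour of action 1 during phase 5 and action 0 otherwise. Formula (13) shows that the policy again cycles forever with high probability.

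## 5 Conclusion

With updates that are uniform over the actions of each state, initial-visit MC-O-PI converges under either of two conditions. One is strict exploring starts with deterministic learning rates. The other is nearly monotone learning rates with consistent ties. Comparability is needed in neither case, while the Robbins–Monro conditions alone do not suffice.

Our proof of Proposition 5 selects thresholds by inspecting future learning rates, so we do not know whether Theorem 10 extends to rates chosen adaptively. We also leave open whether a similar bound on ambiguous time holds for temporal-difference targets.

## Appendix

**Proof of Lemma 2.** If $0\le b_k\le\dots\le b_{l-1}\le1$, summation by parts gives, for real numbers $z_i$,
$$\Big|\sum_{i=k}^{l-1}b_iz_i\Big|\le\max_{k\le j<l}\Big|\sum_{i=j}^{l-1}z_i\Big|.\tag{15}$$
Unrolling (1) gives
$$q_l=\Gamma(k,l)q_k+\sum_{i=k}^{l-1}\Gamma(i+1,l)\alpha_i\mu_iq_{\pi_i}+\sum_{i=k}^{l-1}\Gamma(i+1,l)\alpha_iw_i.$$
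The weights in the first sum add up to $1-\Gamma(k,l)$, and (15) bounds the second sum by $W_k$. This proves (2).

Fix a pair $e$, and put $\eta_k:=\alpha_k\omega_k(e)\mathbf 1\{(s_k,a_k)=e\}$ and $\xi_k:=G_k-q_{\pi_k}(s_k,a_k)$. Then
$$q_{k+1}(e)=(1-\eta_k)q_k(e)+\eta_kq_{\pi_k}(e)+\eta_k\xi_k.$$
The martingale $\sum_k\eta_k\xi_k$ has almost surely summable conditional variances, so it converges. Unrolling and using (15) shows that $q_k(e)$ is bounded. The martingale $\sum_k\alpha_kw_k$ then also has summable conditional variances, so $W_k\to0$.

If $v_{\pi_k}=v_\pi$ for all large $k$, then (2) and $\Gamma(k,l)\to0$ as $l\to\infty$ give $q_l\to q_\pi$. Any policy used infinitely often is greedy for this limit, which is its own action-value function. It is optimal by (P2). ∎

**Proof of Lemma 3.** The numbers $q_{\pi_k}(s,a)-q_k(s,a)$ and $q_k(s,b)-q_{\pi_k}(s,b)$ sum to at least $\Delta/2$. Suppose the first is at least $\Delta/4$; the other case is symmetric.

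The pair $(s,a)$ is drawn with probability at least $\mu_k(s)$. Given this draw, Cantelli's inequality shows that $\xi:=G_k-q_{\pi_k}(s,a)$ is at least $-\Delta/8$ with probability at least
$$2p_0:=\frac{\Delta^2}{\Delta^2+64c_v}.$$
By Chebyshev's inequality, $|\xi|>K_1:=\sqrt{c_v/p_0}$ with probability at most $p_0$. So, with conditional probability at least $p_0$, the entry rises by an amount between $c_0\alpha_k$ and $K\alpha_k$, where $K:=1+R+2\max_\pi\|q_\pi\|+K_1$. ∎

## References

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

V. S. Borkar. On the lock-in probability of stochastic approximation. *Combinatorics, Probability and Computing*, 11, 2002.

Y. Chen. On the convergence of optimistic policy iteration for stochastic shortest path problem. arXiv preprint, 2018.

Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.

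S. Delattre and N. Fournier. Markov decision processes: on the convergence of the Monte-Carlo first visit algorithm. arXiv preprint, 2025.

L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. *Proceedings of the National Academy of Sciences*, 53:274–275, 1965.

R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

J. Liu. On the convergence of reinforcement learning with Monte Carlo Exploring Starts. *Automatica*, 129:109693, 2021.

J. Lubars, A. Winnicki, M. Livesay and R. Srikant. Optimistic policy iteration for MDPs with acyclic transient state structure. arXiv preprint, 2021.

O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates. arXiv:2606.10580, 2026a.

O. Oliviers and G. Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026b.

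J. N. Tsitsiklis. On the convergence of optimistic policy iteration. *Journal of Machine Learning Research*, 3:59–72, 2002.

C. Wang, S. Yuan, K. Shao and K. Ross. On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. *International Conference on Learning Representations*, 2022.
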